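\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rp}{\operatorname{rank}_+}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\src}{\mathsf{s}}
\newcommand{\tgt}{\mathsf{t}}

\title{Well-Conditioned Simulation of Graph Algorithms:\\ A Factorization Theorem for Looped Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Looped transformers can simulate graph algorithms, but constructions that imitate conditional branching become ill-conditioned as the graph grows. In this work, we characterize the problems that have small well-conditioned networks. We measure conditioning by the gain, the product of the Lipschitz constants of the layers. To a map $F$ and a gain $L$ we attach the matrix $\|x-y\|^2-\|F(x)-F(y)\|^2/L^2$. We prove that a form of its nonnegative rank is exactly the number of neurons that one stable looped layer needs to compute $F$. The same rank determines the size of networks of any depth up to a polynomial, and constant-width softmax attention changes this by at most a quasi-polynomial. For combinatorial optimization, the rank at the best possible gain is governed by the size of linear programs. Shortest paths, minimum cuts, spanning trees and bipartite matching therefore have optimally conditioned networks of polynomial size, while general matching requires exponential size. Finally, we give looped graph transformers with a constant number of parameters for reachability and shortest paths on every graph. The first has gain one, and the gain of the second is optimal in the worst case up to the square root of a logarithm.
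\end{abstract}

\section{Introduction}

Neural algorithmic reasoning asks for networks that solve algorithmic tasks on inputs much larger than those seen in training \cite{clrs}. Back de Luca and Fountoulakis \cite{bf} showed that looped transformers of constant width can simulate Dijkstra's algorithm, graph search and the computation of strongly connected components. Their constructions implement comparisons and conditional selection with weights that must grow with the graphs to be handled. They found the resulting landscape too ill-conditioned for training to recover these weights. They attributed this to the approximation of discontinuities, and suggested that algorithms without branching may avoid it.

This leaves a basic question: \emph{which problems can a small looped network solve while remaining well-conditioned?} We answer it for a standard measure of amplification, the product of the Lipschitz constants of the layers, which we call the gain. The gain is never smaller than the Lipschitz constant of the function being computed. The ratio of the two is the part of the ill-conditioning that is caused by the implementation.

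The answer is an algebraic quantity that does not refer to any algorithm or architecture. It plays the role for norm-constrained networks that the nonnegative rank of the slack matrix plays for linear programs \cite{yan}. It also shows that continuity is not the dividing line. Reachability has a discrete output and a small network of gain one. The weight of a maximum matching is continuous and computable in polynomial time, yet it has no small optimally conditioned network.

\vspace{1em}
\textbf{Our contributions:}
\begin{enumerate}
\item We prove a factorization theorem. For every map and every gain, the least number of neurons in a stable looped layer equals the \emph{slack rank} of the map (Theorem~\ref{thm:main}).
\item We show that the slack rank also determines the size of deep networks with that gain. Untied weights, arbitrary Lipschitz activations and equilibrium layers with semidefinite certificates save at most a polynomial. Constant-width softmax attention saves at most a quasi-polynomial (Theorem~\ref{thm:deep} and Remark~\ref{rem:sdp}).
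\item For optimization over sets of a fixed cardinality, we prove that optimally conditioned networks and approximate linear programs have polynomially equivalent size. The upper bound holds for any family of sets. This classifies several classical graph problems (Theorem~\ref{thm:lp} and Corollary~\ref{cor:graphs}).
\item We give explicit looped graph transformers with $O(1)$ parameters and nonexpansive loops for reachability and shortest paths on graphs of every size (Theorem~\ref{thm:uniform}).
\end{enumerate}

\section{Related work}

\textbf{Empirical:} Lipschitz constraints have been used to stabilize recurrent networks that learn algorithms \cite{bear} and to train transformers \cite{newhouse}. Convergence to a fixed point has been used as a design principle for looped transformers \cite{movahedi}. Our results describe what bounding the gain costs in expressive power.

\textbf{Theoretical:} Three lines of work are relevant. The first concerns simulation. Transformers can execute programs and graph algorithms \cite{giannou,bf,sanford}, ReLU networks of polynomial size compute spanning trees and maximum flows without branching \cite{hs}, and local graph algorithms can be learned exactly \cite{qharabagh}. These results do not optimize the gain.

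The second concerns networks with a bounded product of spectral norms, a quantity that also controls generalization \cite{bft}. Anil, Lucas and Grosse \cite{anil} asked whether such networks approximate every $1$-Lipschitz function. This was recently answered affirmatively by Goujon \cite{goujon} and by Murari, Furuya and Sch\"onlieb \cite{murari}. The size bounds available from that work apply to all Lipschitz maps at once and are exponential in the dimension. We determine the size needed for each individual map, up to a polynomial.

The third concerns extended formulations. Hertrich and Loho \cite{hl} proved that extension complexity is a lower bound on the size of monotone and input-convex networks, and applied this to matching. They asked whether such a bound survives subtraction. Polytopes with exponential extension complexity and small formulations as a difference of two linear programs are now known \cite{black}. We show that a bound of this type holds for weights of arbitrary sign when the gain is optimal, and that it then has a converse. For Boolean functions, our matrix is closely related to the shifted Hamming distance matrices that Hrube\v{s} connected to formula and circuit size \cite{hrubes1,hrubes2}.

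We borrow three ideas. The averaging in Lemma~\ref{lem:avg} is a nonlinear version of the catalyst construction of Belovs, Jeffery and Yolcu for quantum algorithms \cite{by,bjy}. Reading a linear map off an identity of Gram matrices is the lurking isometry argument of operator theory \cite{agler}. The networks in Theorem~\ref{thm:uniform} combine the diode circuits of Dennis \cite{dennis} with the wave variables of Fettweis \cite{fettweis}. The one for reachability resembles the quantum algorithm for undirected connectivity in \cite{br}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector or of an array of tokens, and for the spectral norm of a weight matrix. The operations $|u|$, $u_+=\max(u,0)$ and $u_-=\max(-u,0)$ act entrywise. Throughout, $D\subseteq\R^n$ is a nonempty set of diameter $\rho<\infty$, and $F:D\to\R^q$ is the map to be computed. Errors are measured uniformly over $D$.

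The nonnegative rank $\rp(M)$ of a possibly infinite nonnegative matrix is the least $r$ such that $M(x,y)=\ip{a(x)}{b(y)}$ with $a(x),b(y)\in\R^r_{\ge0}$. It is subadditive. It is at most $K$ if $M(x,y)$ depends on $x$ only through a quantity with $K$ possible values. If rows and columns are each split into $K$ classes and every block has nonnegative rank at most $r$, then $\rp(M)\le K^2r$.

\begin{definition}[Slack rank]
For $L>0$, the \emph{slack} of $F$ is the matrix
\[
S_{F,L}(x,y)=\|x-y\|^2-\|F(x)-F(y)\|^2/L^2,\qquad x,y\in D.
\]
The \emph{slack rank} $\rk_L(F)$ is the least $r$ for which there are maps $a,b:D\to\R^r_{\ge0}$, and a map $G$ from $D$ to a Euclidean space, with
\begin{equation}\label{eq:fact}
S_{F,L}(x,y)=\ip{a(x)}{b(y)}+\ip{b(x)}{a(y)}+\|G(x)-G(y)\|^2 .
\end{equation}
It is infinite if there is no such $r$. We write $\rk^\varepsilon_L(F)$ for the minimum of $\rk_L(F')$ over all $F'$ within $\varepsilon$ of $F$.
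\end{definition}

The slack is nonnegative exactly when $F$ is $L$-Lipschitz, so \eqref{eq:fact} is a certificate of the Lipschitz inequality. The maps $a,b,G$ need not be continuous or efficiently computable. Since the slack is symmetric, $\rk_L(F)\le\rp(S_{F,L})$. Lemma~\ref{lem:rank} gives an approximate converse.

\section{The Architecture}
\label{sec:arch}

Our general upper bounds use a single layer in a loop.

\begin{algorithm}[h]
\caption{$L$-stable loop with $r$ neurons}
\label{alg:loop}
\begin{algorithmic}[1]
\REQUIRE input $x$, matrix $W\in\R^{(q+r)\times(n+r)}$ with $\|W\|\le1$, bias $c$, number of loops $T$
\STATE $v_0=0$
\FOR{$t=1,\dots,T$}
\STATE $(y_t,u_t)=W(x,v_{t-1})+c$
\STATE $v_t=|u_t|$
\ENDFOR
\RETURN $\frac LT(y_1+\dots+y_T)$
\end{algorithmic}
\end{algorithm}

The loop \emph{computes} $F$ if, for each $x\in D$, the states $v_t$ stay bounded and the output tends to $F(x)$ as $T\to\infty$. The activation $|u|=2u_+-u$ is a ReLU unit with a residual connection.

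Our lower bounds apply to a much larger class. Fix a width $d$. A \emph{network} is a composition of layers of three kinds, each of which has a constant.
\begin{enumerate}
\item An \emph{affine layer} $z\mapsto Wz+c$ has constant $\|W\|$.
\item A \emph{fold layer} replaces some coordinates, its \emph{neurons}, by their absolute values. It has constant $1$.
\item A \emph{block layer} splits the coordinates into groups and applies a gate or an attention block to each group. Its constant is the largest constant of its blocks.
\end{enumerate}
A \emph{gate} is any Lipschitz map with at most $d$ inputs, and its constant is its Lipschitz constant. Attention acts on tokens $Z=(z_1,\dots,z_N)$ in a cube $[-B,B]^d$, with $B$ a positive integer, by
\begin{equation}\label{eq:attn}
A(Z)_i=V_0z_i+\sum_h\frac{\sum_j\exp(z_i^\top Q_hz_j)\,V_hz_j}{\sum_j\exp(z_i^\top Q_hz_j)} .
\end{equation}
The constant of $A$ is the least $\lambda$ such that $A$ is $\lambda$-Lipschitz on such inputs for every $N$. It is finite \cite{castin}. An \emph{attention block} is a rescaling $Z\mapsto c'A(Z/c)$ with $c,c'>0$, and has constant $\lambda c'/c$. We take the maps $A$ from a fixed finite list, and assume that their tokens lie in the cube for every network input in $D$. Asymptotic notation may depend on $d$ and on this list.

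\begin{definition}[Gain and size]
The \emph{gain} of a network is the product of the constants of its layers. Its \emph{size} is the number of neurons plus the total number of inputs to its blocks. A \emph{fold network} has no block layers.
\end{definition}

\subsection{Discussion on the model}

For a fold network, the gain is the usual product of spectral norms. A ReLU costs one neuron and no gain, since it factors as
\[
u\ \mapsto\ (u,u)/\sqrt2\ \mapsto\ (u,|u|)/\sqrt2\ \mapsto\ (u+|u|)/2 .
\]
The same holds for the MaxMin activation \cite{anil}.

A softmax looped transformer with fixed weights and bounded tokens, run for $T$ loops on $N$ tokens, is a network of size $O(NT)$. Each attention sublayer is charged its Lipschitz constant with the residual connection included, and so is each token-wise MLP. Attention whose pattern does not depend on the input is affine, however sharp it is. The multiplication by the adjacency matrix in the graph head of \cite{bf} is also affine when the graph is fixed. If the adjacency entries are inputs, it splits into gates and affine layers.

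\section{Simulation Details}

We describe the two mechanisms behind our results. The first explains why nonnegative rank appears. The second explains how a loop can use the values in a factorization without being given them.

\subsection{What one neuron contributes}

Folding brings two numbers closer only if they have opposite signs. For vectors $u,u'$, expanding the squares gives
\begin{equation}\label{eq:fold}
\|u-u'\|^2-\big\||u|-|u'|\big\|^2=4\ip{u_+}{u'_-}+4\ip{u_-}{u'_+}.
\end{equation}
Each neuron thus removes one symmetric pair of nonnegative rank-one terms from the squared distance between two runs. A matrix with $\|W\|\le1$ removes a squared distance:
\begin{equation}\label{eq:lin}
\|z-z'\|^2-\|Wz-Wz'\|^2=\big\|(I-W^\top W)^{1/2}(z-z')\big\|^2 .
\end{equation}
These are the two kinds of terms in \eqref{eq:fact}.

\subsection{Averaging over the loops}

\begin{lemma}\label{lem:avg}
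Let $\Phi:\R^n\times\R^r\to\R^q\times\R^r$ be a network whose layers have constants at most $1$. Put $v_0=0$, $(y_t,v_t)=\Phi(x,v_{t-1})$ and $\bar y=(y_1+\dots+y_T)/T$.
\begin{enumerate}
\item[(i)] The map $x\mapsto\bar y$ is a network whose layers have constants at most $1$. It consists of $T$ rescaled copies of $\Phi$ and two linear layers.
\item[(ii)] If $\Phi(x,v^*)=(y^*,v^*)$, then $\|\bar y-y^*\|\le\|v^*\|/\sqrt T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first layer is the isometry $x\mapsto(x,\dots,x,0)/\sqrt T$, which fills $T$ input slots and one state slot. Step $t$ applies $z\mapsto\Phi(\sqrt Tz)/\sqrt T$ to slot $t$ and the state slot, and leaves the other slots alone. This rescaling does not change the constant of any layer. Afterwards, slot $t$ holds $y_t/\sqrt T$. The last layer adds the $T$ slots and divides by $\sqrt T$, which has norm $1$.

(ii) Since $\Phi$ is $1$-Lipschitz, $\|y_t-y^*\|^2+\|v_t-v^*\|^2\le\|v_{t-1}-v^*\|^2$. Summing over $t$ gives $\sum_t\|y_t-y^*\|^2\le\|v^*\|^2$. The claim follows from the Cauchy--Schwarz inequality.
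\end{proof}

In particular, an $L$-stable loop unrolls to a fold network of gain at most $L$ for every $T$, although it reads its input $T$ times.

\section{Theoretical analysis}

We state each result with an overview of its proof. The complete proofs are in Appendix~\ref{app}.

\subsection{The factorization theorem}

\begin{theorem}\label{thm:main}
An $L$-stable loop with $r$ neurons that computes $F$ exists if and only if $\rk_L(F)\le r$. In that case it can be chosen so that its error after $T$ loops is at most
\[
\frac{L\rho}{2}\sqrt{\frac rT}.
\]
\end{theorem}

\emph{Proof Overview:} Given \eqref{eq:fact}, put $u=(a-b)/2$. The slack vanishes on the diagonal, which forces $|u|=(a+b)/2$. By \eqref{eq:fold}, the factorization then says that $(x,|u(x)|)\mapsto(F(x)/L,u(x),G(x))$ preserves distances. This map extends to an affine map of norm at most one, which we use as the layer. The state $|u(x)|$ is a fixed point with the correct output, and Lemma~\ref{lem:avg} applies. For the converse, we apply \eqref{eq:fold} and \eqref{eq:lin} at the fixed points of the loop.

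The error bound involves no condition number and no margin. A stable loop that converges arbitrarily slowly can be replaced by one with the same neurons and gain that needs only $O(r(L\rho/\varepsilon)^2)$ loops.

\subsection{Deep networks and looped transformers}

\begin{theorem}\label{thm:deep}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\rk_L(F)\le r$, then a fold network with gain at most $L$ and $r\lceil r(L\rho/2\varepsilon)^2\rceil$ neurons approximates $F$ within $\varepsilon$.
\item[(ii)] If a fold network with $s$ neurons and gain at most $L$ computes $F$, then $\rk_L(F)\le s$.
\item[(iii)] Suppose that a network of size $s\ge1$ and gain at most $L$ computes $F$, and let $K=2s(1+L\rho/\varepsilon)$. Then $\rk_L^\varepsilon(F)\le\exp(O(\log^{d+2}K))$. If the network has no attention blocks, then $\rk_L^\varepsilon(F)\le K^{O(d)}$.
\end{enumerate}
\end{theorem}

Thus, with $r=\rk^\varepsilon_L(F)$, a fold network of gain $L$ and any depth needs $r$ neurons for error $\varepsilon$, and $r+r^2(L\rho/2\varepsilon)^2$ neurons suffice for error $2\varepsilon$. None of these conversions increases the gain.

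\emph{Proof Overview:} Part (i) unrolls Theorem~\ref{thm:main}, and part (ii) sums \eqref{eq:fold} and \eqref{eq:lin} over the layers. For (iii), we bound the slack rank of each block on a finite set and replace the block using (i). For a gate, a net of its inputs is small enough. For attention, a grid has exponentially many points. However, the tokens interact essentially through polylogarithmically many moments. Once these moments are fixed, linear programming duality splits the Lipschitz inequality into one nonnegative term per token.

\begin{remark}\label{rem:sdp}
Part (ii) also holds for a feedforward or equilibrium network with $s$ ReLU units whose Lipschitz bound $L$ is certified by the semidefinite program of \cite{fazlyab,revay} with diagonal multipliers. Every such network can therefore be replaced by an $L$-stable loop with $s$ neurons. For feedforward networks, a layerwise form of this certificate was given in \cite{wm}.
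\end{remark}

\subsection{Results on graph problems}

Let $\mathcal P\subseteq\{0,1\}^n$ be a nonempty family of feasible solutions, each with at most $k$ ones, where $1\le k\le n$. For weights $w\in[0,1]^n$, let $f(w)$ be the maximum of $\ip pw$ over $p\in\mathcal P$, or the minimum for a minimization problem. Then $f$ is $\sqrt k$-Lipschitz. For $\delta>0$, define
\[
R_\delta(p,w)=|f(w)-\ip pw|+\delta,\qquad \ell_\delta=\rp(R_\delta).
\]
Up to an additive one, $\ell_\delta$ is the least number of inequalities in a linear program that solves the problem within additive error $\delta$ \cite{yan,bpz}. In particular, an extended formulation of $\operatorname{conv}\mathcal P$ with $e$ inequalities gives $\ell_\delta\le e+1$.

\begin{theorem}\label{thm:lp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0<\varepsilon<1$ and $\delta=\varepsilon^2/(20n^2)$. There is a $\sqrt k$-stable loop with $\poly(n,1/\varepsilon)\,\ell_\delta$ neurons that approximates $f$ within $\varepsilon$ after $\poly(n,1/\varepsilon)\,\ell_\delta$ loops.
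\item[(ii)] Suppose that every $p\in\mathcal P$ has exactly $k$ ones. Let $0<\delta\le1$ and $\varepsilon,\eta\ge0$ satisfy $4\varepsilon+\eta k\le\delta^2/(2n)$. If $L^2\le(1+\eta)k$, then $\ell_\delta\le\poly(n,1/\delta,\rk^\varepsilon_L(f))$.
\end{enumerate}
\end{theorem}

\emph{Proof Overview:} For (i), we fix the values $f(x)$ and $f(y)$ on a grid of weights. The Lipschitz inequality then follows from the Cauchy--Schwarz inequality and from the fact that the optimum for $x$ is no better than $f(y)$ under $y$. The first is a sum of coordinatewise squares, and the second is an entry of $R_\delta$. For (ii), we take $x$ to be a feasible solution and $y$ a small weight vector. To first order in $y$, the slack is then proportional to $f(y)-\ip xy$.

\begin{corollary}\label{cor:graphs}
Consider edge weights in $[0,1]$ on the complete graph with $m$ nodes, or on the balanced complete bipartite graph in the case of bipartite matching.
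\begin{enumerate}
\item[(i)] The weights of a shortest $\src$--$\tgt$ path, a minimum $\src$--$\tgt$ cut, a minimum spanning tree and a maximum bipartite perfect matching are each approximated within $\varepsilon$ by an $L$-stable loop with $\poly(m,1/\varepsilon)$ neurons and loops, where $L$ is the Lipschitz constant of the problem.
\item[(ii)] Let $f$ be the weight of a maximum perfect matching, which has Lipschitz constant $\sqrt{m/2}$. Let $h$ be an even divisor of $m$. If $L^2\le\big(1+\frac1{16h^3}\big)\frac m2$ and $\varepsilon\le\frac{m}{128h^3}$, then $\rk_L^\varepsilon(f)\ge2^{\Omega(h)}$.
\end{enumerate}
In particular, for matching with gain $\sqrt{m/2}$ and error $1/(256m^2)$, ReLU networks of any depth need $2^{\Omega(m)}$ neurons. The looped transformers of Section~\ref{sec:arch} need $NT\ge\exp(\Omega(m^{1/(d+2)}))$.
\end{corollary}

The lower bound is caused by the gain constraint. Without it, polynomial size suffices for any inverse-polynomial error, by a median argument in the style of \cite{lu}. Round the weights to $2n+1$ staggered grids, using ramps whose transition intervals are disjoint. Each weight spoils at most one grid. Run a Boolean circuit for Edmonds' algorithm \cite{edmonds} on every rounding, and return the median.

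\subsection{A constant number of parameters}

The networks above have a different weight matrix for each graph size. For two central tasks of \cite{bf} we can remove this dependence. By a \emph{looped graph transformer} we mean a model with one token per edge and one global token. Each loop applies graph attention heads, which average over the tokens that meet at a node, followed by a token-wise ReLU MLP. The global token has its own MLP, and its output is averaged over the loops.

\begin{theorem}\label{thm:uniform}
Let $H$ be any directed graph without self-loops, with $m$ nodes, $n$ edges and distinct nodes $\src,\tgt$.
\begin{enumerate}
\item[(i)] One looped graph transformer, with $O(1)$ parameters independent of $H$, decides whether $\tgt$ is reachable from $\src$ in a subgraph $x\in\{0,1\}^n$. It has gain at most $1$, and after $8(n+1)$ loops its output is within $1/4$ of the correct bit.
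\item[(ii)] Suppose that $\tgt$ is reachable from $\src$ in $H$, let $0<\varepsilon<1$, and put $J=\lceil\log_2(2m/\varepsilon)\rceil$. A looped graph transformer with $O(1)$ parameters, which depend only on $m$, computes the $\src$--$\tgt$ distance within $\varepsilon$ for all real weights $w\in[0,1]^n$. It runs for $J$ phases of $O(J^2nm^3/\varepsilon^2)$ loops and has gain at most $\sqrt{mJ/2}$.
\end{enumerate}
\end{theorem}

On the complete graph, the Lipschitz constants of these tasks are $1$ and $\sqrt{m-1}$.

\emph{Proof Overview:} The state encodes a flow on the edges and a potential on the nodes. Attention reflects the state at each node, which is an orthogonal map. The MLP enforces a local relation between the flow on an edge and the potential drop along it. For reachability, either a path or a cut gives a fixed point with the correct output. For distances, each phase takes an upper bound and halves its excess.

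\section{Implications and Limitations for Training}

A stable loop does not amplify perturbations from one loop to the next. If $(y_t,v_t)$ is perturbed by at most $\eta$ in every loop, the proof of Lemma~\ref{lem:avg}(i) shows that the output moves by at most $L\eta\sqrt T$. Our loops also contain no large weights. In this sense, the growing ill-conditioning reported in \cite{bf} is not forced by reachability or by shortest-path distances.

The results have clear limits. The gain is not the condition number of the Hessian of a training loss, and we do not prove that gradient descent finds our networks. The networks compute the answer to a problem and do not reproduce the steps of a prescribed algorithm. Theorem~\ref{thm:main} builds a network from a factorization, and finding a smallest factorization may be hard. The bound for matching applies only when the gain is close to optimal. Input-dependent attention is charged its exact Lipschitz constant only at fixed width and fixed temperature.

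\section{Conclusion and Future Work}

The size of a network with prescribed gain is determined by the slack rank of its target, and a single looped layer attains this size up to a polynomial. At the optimal gain, the rank ties neural computation of graph problems to linear programming.

Two questions follow. The first is whether general matching has polynomial-size networks whose gain is a constant multiple of the optimum. The second is whether attention of growing width can escape the slack rank, since our proof of Theorem~\ref{thm:deep}(iii) depends on the small number of moments available at constant width.

\appendix
\section{Proofs of Theorems}
\label{app}

\subsection{Preparations for the proofs}

\begin{lemma}\label{lem:real}
Suppose that \eqref{eq:fact} holds with $r$ terms. Then there are a map $u:D\to\R^r$, a matrix $W$ with $\|W\|\le1$ and a vector $c$ such that, for all $x\in D$,
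\[
\|u(x)\|\le\rho\sqrt r/2
\qquad\text{and}\qquad
(F(x)/L,\,u(x))=W(x,|u(x)|)+c .
\]
Moreover, $G(D)$ lies in an affine subspace of dimension at most $n+r$.
\end{lemma}

\begin{proof}
All terms on the right of \eqref{eq:fact} are nonnegative. Hence $a_j(x)b_j(y)\le\rho^2$ for all $j,x,y$, and taking $y=x$ gives $a_j(x)b_j(x)=0$. If $a_j$ or $b_j$ vanishes identically, replace both by zero. Otherwise both are bounded, and we multiply one and divide the other by a constant so that $\sup a_j=\sup b_j\le\rho$.

Put $u=(a-b)/2$. Then $u_+=a/2$, $u_-=b/2$ and $\|u(x)\|\le\rho\sqrt r/2$. Define
\[
P(x)=(x,|u(x)|),\qquad P'(x)=(F(x)/L,\,u(x),\,G(x)).
\]
By \eqref{eq:fold}, identity \eqref{eq:fact} reads $\|P(x)-P(y)\|=\|P'(x)-P'(y)\|$. Fix $x_0\in D$. By polarization, the vectors $P(x)-P(x_0)$ and $P'(x)-P'(x_0)$ have the same Gram matrix. So there is a linear isometry between their spans that sends the former to the latter. This proves the dimension bound. Extend the isometry by zero on the orthogonal complement and discard the coordinates of $G$. The result is $W$, and $c$ is chosen to match at $x_0$.
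\end{proof}

\begin{lemma}\label{lem:rank}
If $\rk_L(F)\le r$ and $\gamma>0$, then
\[
\rp(S_{F,L}+\gamma)\le2r+(n+r)\Big(3+\rho\sqrt{(n+r)/\gamma}\Big),
\]
where $\gamma$ is added to every entry.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:real}, we may assume that $G$ has $n+r$ coordinates. Each coordinate $G_i$ ranges over an interval of length at most $\rho$. Cover it by a grid with spacing $\xi=\sqrt{\gamma/(n+r)}$ and at most $\rho/\xi+2$ points. Let $X$ be the random rounding of $G_i(x)$ to the two adjacent grid points that has mean $G_i(x)$. Then
\[
(G_i(x)-G_i(y))^2+\xi^2=\sum_g\Pr[X=g]\,(g-G_i(y))^2+(\xi^2-\operatorname{Var}X).
\]
This is a sum of at most $\rho/\xi+3$ nonnegative rank-one terms. Sum over $i$ and add the $2r$ terms from $a$ and $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\rk_L(F)\le r$, and take $u,W,c$ from Lemma~\ref{lem:real}. Let $\Phi$ be one iteration of Algorithm~\ref{alg:loop}. Then $\Phi(x,|u(x)|)=(F(x)/L,|u(x)|)$. The distance from $v_t$ to $|u(x)|$ does not increase, so the states are bounded. By Lemma~\ref{lem:avg}(ii), the error is at most $L\|u(x)\|/\sqrt T\le\frac{L\rho}2\sqrt{r/T}$.

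Conversely, suppose that an $L$-stable loop with $r$ neurons computes $F$. Fix $x$, and let $\Psi$ be the $1$-Lipschitz map that sends $v_{t-1}$ to $v_t$. The function $E(z)=\limsup_t\|v_t-z\|^2$ is finite and strongly convex, so it has a unique minimizer $v(x)$. Since $E(\Psi(z))\le E(z)$, this minimizer is a fixed point of $\Psi$. By Lemma~\ref{lem:avg}(ii), its output is $F(x)/L$. Thus $v(x)=|u(x)|$ for some $u(x)$ with
\[
(F(x)/L,\,u(x))=W(x,|u(x)|)+c .
\]
Put $G(x)=(I-W^\top W)^{1/2}(x,|u(x)|)$. By \eqref{eq:lin},
\[
S_{F,L}(x,y)=\|G(x)-G(y)\|^2+\|u(x)-u(y)\|^2-\big\||u(x)|-|u(y)|\big\|^2 .
\]
By \eqref{eq:fold}, this is \eqref{eq:fact} with $a=2u_+$ and $b=2u_-$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}

Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:avg}(i).

For the other parts, let $\lambda_t$ be the constant of layer $t$ and put $\Lambda_t=\lambda_1\cdots\lambda_t$, with $\Lambda_0=1$. We may assume that all constants are positive. Otherwise $F$ is constant, and $G(x)=x$ shows that its slack rank is zero.

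For (ii), let $z_t(x)$ be the state after layer $t$, and put $d_t(x,y)=\|z_t(x)-z_t(y)\|^2/\Lambda_t^2$. For an affine layer, $d_{t-1}-d_t$ is a squared distance by \eqref{eq:lin}. For a fold layer, \eqref{eq:fold} writes it with one symmetric pair of rank-one terms per neuron. The slack is the sum of these differences and a nonnegative multiple of $\|F(x)-F(y)\|^2$. Concatenating all the squared distances into one map $G$ gives \eqref{eq:fact} with $s$ terms.

Part (iii) uses the following replacement lemma.

\begin{lemma}\label{lem:block}
Consider a block with constant $\lambda$ whose inputs lie in a set $X$ of diameter at most $\sigma$, and let $0<\theta\le1/2$. Some fold network with gain at most $\lambda$ approximates the block within $\theta\lambda\sigma$ on $X$. It has $\theta^{-O(d)}$ neurons for a gate, and $\exp(O(\log^{d+2}(N/\theta)))$ neurons for an attention block on $N$ tokens.
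\end{lemma}

\begin{proof}
If $\lambda\sigma=0$, a constant map suffices. Assume that $\lambda\sigma>0$.

\textbf{Gates.} Take a $(\theta\sigma/4)$-net in $X$ with at most $(9/\theta)^d$ points. On the net, the nonnegative rank of the slack at gain $\lambda$ is at most the number of points. Part (i) gives a fold network with gain at most $\lambda$ and error $\theta\lambda\sigma/2$ on the net. Both maps are $\lambda$-Lipschitz, so the error on $X$ is at most $\theta\lambda\sigma$.

\textbf{Attention, small diameter.} The claim is invariant under rescaling, so let the block be the map $A$ in \eqref{eq:attn}. Its second partial derivatives are $O(1)$ on the cube. Its linearization at a point of $X$ therefore has error $O(N^{3/2}\sigma^2)$ on $X$, and it has norm at most $\lambda$. This settles the case $\sigma\le\theta/(CN^2)$ for a large constant $C$. In the remaining case, it suffices to obtain error $O(\eta\sqrt N)$ on the whole cube for a sufficiently small $\eta=1/\poly(N/\theta)$.

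\textbf{Attention, truncation.} Replace the exponential in \eqref{eq:attn} by its Taylor polynomial of degree $p=O(\log(1/\eta))$, and call the result $\hat A$. We choose $p$ so that every kernel $\exp(z^\top Q_hz')$ and its first derivatives change by at most $\eta/C$ on the cube. The denominators remain bounded away from zero, and $\|\hat A(Z)-A(Z)\|\le\eta\sqrt N$.

For any number $N'$ of tokens, the Jacobian of $A$ has blocks $\mathbf 1[i=j]P_i+P_{ij}/N'$. Here $P_i$ and $P_{ij}$ are bounded rational expressions in the tokens, the kernels, their first derivatives and averages of these, with denominators bounded away from zero. A matrix of this form has norm at most $\max\|P_i\|+\max\|P_{ij}\|$. Truncation changes each $P_i$ and $P_{ij}$ by $O(\eta/C)$. Hence $\hat A$ is $\hat\lambda$-Lipschitz for every $N'$, with $\hat\lambda=\lambda+\eta$.

Let $\mu(z)$ list all monomials of degree at most $p+1$, including the constant one. Put $M(Z)=\frac1N\sum_i\mu(z_i)$. Then $\hat A(Z)_i=\Gamma(z_i,M(Z))$ for a continuous function $\Gamma$ that does not depend on the number of tokens.

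Restrict the tokens to the grid $\Omega=[-B,B]^d\cap\kappa^{-1}\mathbb Z^d$, where $\kappa=\lceil1/\eta\rceil$. Each entry of $M(Z)$ is a multiple of $1/(N\kappa^{p+1})$ and has absolute value at most $B^{p+1}$. So the number of values of $M(Z)$ on $\Omega^N$ is at most
\[
K_0=\big(3N(B\kappa)^{p+1}\big)^{(p+2)^d}=\exp(O(\log^{d+2}(N/\theta))).
\]

\textbf{Attention, factorization.} Fix two attained values $M,M'$. For $\omega,\omega'\in\Omega$, put
\[
\psi(\omega,\omega')=\|\omega-\omega'\|^2-\|\Gamma(\omega,M)-\Gamma(\omega',M')\|^2/\hat\lambda^2 .
\]
On the block where $M(Z)=M$ and $M(Z')=M'$, the slack of $\hat A$ equals $\sum_i\psi(z_i,z_i')$. Individual terms of this sum may be negative.

Let $\pi$ be a probability distribution on $\Omega\times\Omega$. If $\pi$ is rational, realize it as the empirical distribution of a finite list of token pairs, and apply the Lipschitz inequality for $\hat A$ to this list. By continuity, the resulting inequality holds for every $\pi$. In particular, $\mathbb E_\pi\psi\ge0$ whenever $\mathbb E_\pi\mu(\omega)=M$ and $\mathbb E_\pi\mu(\omega')=M'$.

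Minimizing $\mathbb E_\pi\psi$ under these constraints is a feasible linear program. By duality, there are vectors $\alpha,\beta$ with
\[
\tilde\psi(\omega,\omega'):=\psi(\omega,\omega')-\ip\alpha{\mu(\omega)}-\ip\beta{\mu(\omega')}\ge0,
\qquad \ip\alpha M+\ip\beta{M'}\ge0 .
\]
On the block, the slack is therefore
\[
\sum_i\tilde\psi(z_i,z_i')+N\big(\ip\alpha M+\ip\beta{M'}\big),
\]
which has nonnegative rank at most $N|\Omega|+1$. Thus the slack rank of $\hat A$ on $\Omega^N$ is at most $K_0^2(N|\Omega|+1)$.

Part (i) gives a fold network of the claimed size with gain at most $\hat\lambda$ and error $\eta$ on $\Omega^N$. It approximates $A$ within $O(\eta\sqrt N)$ on the cube. Multiplying its output by $\lambda/\hat\lambda$ reduces the gain to at most $\lambda$ and adds $O(\eta\sqrt N)$ to the error.
\end{proof}

To prove (iii), note that the inputs to layer $t$ have diameter at most $\rho\Lambda_{t-1}$. Replace each of its blocks using Lemma~\ref{lem:block} with $\sigma=\rho\Lambda_{t-1}$. Folds are positively homogeneous, so each replacement can be written with layers of constant at most $1$, followed by multiplication by $\lambda_t$. Running these replacements in parallel gives a fold network with gain at most $\lambda_t$. Its error on the true inputs of the layer is at most $\sqrt s\,\theta\rho\Lambda_t$.

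Let $e_t$ be the error after layer $t$. The replacement is $\lambda_t$-Lipschitz everywhere, so a block layer satisfies
\[
e_t\le\lambda_te_{t-1}+\sqrt s\,\theta\rho\Lambda_t .
\]
Every other layer satisfies $e_t\le\lambda_te_{t-1}$. There are at most $s$ block layers, so the final error is at most $s^{3/2}\theta\rho L$. This is at most $\varepsilon$ for $\theta=K^{-2}$. Applying (ii) to the resulting fold network proves (iii). \qed

\subsection{Proof of Remark~\ref{rem:sdp}}

Write the network as $u=Wz+Ux+c$, $z=u_+$ and $F(x)=Cz+Ex+c'$. Choose a solution $z(x)$ for each $x$. The certificate is a nonnegative diagonal matrix $\Theta$ for which the quadratic form
\[
(\xi,\zeta)\mapsto\|\xi\|^2-\|C\zeta+E\xi\|^2/L^2-\zeta^\top\Theta(W\zeta+U\xi-\zeta)
\]
is positive semidefinite. At $\xi=x-y$ and $\zeta=z(x)-z(y)$, this form equals $\|G(x)-G(y)\|^2$ for a linear function $G$ of $(x,z(x))$. Moreover, $W\zeta+U\xi-\zeta=u_-(y)-u_-(x)$. Hence
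\[
S_{F,L}(x,y)=\|G(x)-G(y)\|^2+\ip{\Theta u_+(x)}{u_-(y)}+\ip{u_-(x)}{\Theta u_+(y)} ,
\]
which is \eqref{eq:fact} with $s$ terms. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

\textbf{Part (i).} We treat maximization. For minimization, the same argument applies to $-f$ and the vectors $-p$.

Let $M=\lceil4n/\varepsilon\rceil$ and $D=\{0,1/M,\dots,1\}^n$. Put $\theta=\delta M\le\varepsilon/(4n)$ and $F=(1-\theta)f$. On $D$, the function $f$ takes at most $nM+1$ values, all multiples of $1/M$. Split the rows and columns of $kS_{F,\sqrt k}$ according to these values, and write $v=x-y$.

On a block with $f(x)=f(y)$, the matrix is $k\sum_iv_i^2$. Its nonnegative rank is at most $n(M+1)$.

By symmetry, it remains to treat a block with $f(x)=\alpha>\beta=f(y)$. Put $\tau=(1-\theta)(\alpha-\beta)$. Since $\alpha-\beta\ge1/M$, we have $0\le\tau\le\alpha-\beta-\delta$. Choose an optimal solution $p=p(x)$ for each $x$. Then $\ip pv=\alpha-\beta-\delta+R_\delta(p,y)$. Expanding the squares gives
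\[
k\|v\|^2-\tau^2=\sum_i\Big(\sqrt k\,v_i-\frac{\tau p_i}{\sqrt k}\Big)^2
+\Big[\tau^2\Big(1-\frac{\|p\|^2}k\Big)+2\tau(\alpha-\beta-\delta-\tau)\Big]+2\tau R_\delta(p,y).
\]
The $i$th square depends on $x$ only through $(x_i,p_i)$, which has at most $2(M+1)$ values. The bracket is a nonnegative function of $x$. The last term has nonnegative rank at most $\ell_\delta$. Therefore
\[
\rk_{\sqrt k}(F)\le r:=(nM+1)^2\big(2n(M+1)+1+\ell_\delta\big).
\]

By Theorem~\ref{thm:main}, a $\sqrt k$-stable loop with $r$ neurons approximates $F$ within $\varepsilon/2$ on $D$ after $\lceil rkn/\varepsilon^2\rceil$ loops. On $D$ we also have $|F-f|\le\theta n\le\varepsilon/4$. Finally, each point of the cube is within $\sqrt n/(2M)$ of $D$, and both the network and $f$ are $\sqrt k$-Lipschitz. Passing to the cube thus adds at most $n/M\le\varepsilon/4$.

\textbf{Part (ii).} The substitution $w\mapsto\mathbf 1-w$ turns minimization into maximization, so we treat the latter. Let $g$ be within $\varepsilon$ of $f$ with $\rk_L(g)=r$, and put $g'=\min(g,k-\varepsilon)$. The slack of $g'$ is the slack of $g$ plus a positive multiple of the slack of $t\mapsto\min(t,k-\varepsilon)$ at the points $g(x),g(y)$. This map is a fold network with one neuron and gain $1$. Hence $\rk_L(g')\le r+1$.

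For $p\in\mathcal P$ we have $f(p)=k$, so $g'(p)=k-\varepsilon$. Put $\tau=\delta/(2n)$. For $w\in[0,1]^n$,
\[
S_{g',L}(p,\tau w)=2\tau\big(c(w)-\ip pw\big),\qquad
2\tau c(w):=k+\tau^2\|w\|^2-\frac{(k-\varepsilon-g'(\tau w))^2}{L^2}.
\]
The quantity $c(w)$ does not depend on $p$.

Let $\xi=\tau f(w)+2\varepsilon$. Then $0\le\xi\le k$ and $k-\varepsilon-g'(\tau w)\ge k-\xi$. Also
\[
\frac{(k-\xi)^2}{L^2}\ge\frac{k-2\xi}{1+\eta}\ge k-2\xi-\eta k .
\]
It follows that
\[
2\tau c(w)\le2\tau f(w)+\tau^2n+4\varepsilon+\eta k\le2\tau f(w)+\tfrac32\tau\delta ,
\]
so $c(w)\le f(w)+3\delta/4$. Now
\[
R_\delta(p,w)=\frac{S_{g',L}(p,\tau w)+\tau\delta/2}{2\tau}+\Big(f(w)+\frac{3\delta}4-c(w)\Big).
\]
The second term is a nonnegative function of $w$. By Lemma~\ref{lem:rank}, the first has nonnegative rank $\poly(n,1/\delta,r)$. \qed

\subsection{Proof of Corollary~\ref{cor:graphs}}

\textbf{Part (i).} In each of these problems, no feasible solution contains another. Each solution is thus the unique optimum on an open set of weights in the cube. So the Lipschitz constant is $\sqrt k$, where $k$ is the largest cardinality of a solution. By Theorem~\ref{thm:lp}(i), it suffices to bound $\ell_\delta$ by a polynomial in $m$.

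For paths, let $d_w$ be the distance from $\src$. The excess length of a path is the sum of $w_{ij}+d_w(i)-d_w(j)\ge0$ over its oriented edges $(i,j)$. For cuts, let $\varphi_w$ be an antisymmetric maximum flow. The excess weight of a cut is the sum of $w_{ij}-\varphi_w(i,j)\ge0$ over the oriented edges that leave the side of $\src$. In both cases $\ell_\delta\le2n+1$. Spanning trees have an extended formulation of size $O(m^3)$ \cite{martin}. The bipartite perfect matching polytope is described by $n$ inequalities and the degree equations.

\textbf{Part (ii).} We use the following theorem of Braun and Pokutta \cite[Theorems 2.8 and 3.1]{bp}, which strengthens Rothvo\ss's bound \cite{rothvoss}. For a perfect matching $p$ of the complete graph $K_h$ and a set $U$ with an odd number of nodes, let $\chi(p,U)$ count the edges of $p$ that leave $U$. Then the matrix $\chi(p,U)-\frac12$ has nonnegative rank $2^{\Omega(h)}$.

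Split the $m$ nodes into $m/h$ groups of size $h$. Put the same weights $w$ inside every group and weight zero between groups. This multiplies distances by $\sqrt{m/h}$ and the optimum by $m/h$. Restricting a factorization to these inputs gives $\rk^{\varepsilon'}_{L'}(f_h)\le\rk_L^\varepsilon(f)$, where $f_h$ is the problem on $K_h$ and
\[
\varepsilon'=\frac1{128h^2},\qquad L'^2\le\Big(1+\frac1{16h^3}\Big)\frac h2 .
\]
Take $\delta=1/4$, $k=h/2$, $\eta=1/(16h^3)$ and $n=\binom h2$. Then $4\varepsilon'+\eta k=1/(16h^2)\le\delta^2/(2n)$, so Theorem~\ref{thm:lp}(ii) applies. If $w$ indicates the edges inside an odd set $U$, then $R_{1/4}(p,w)=\frac12(\chi(p,U)-\frac12)$. Hence $\ell_{1/4}\ge2^{\Omega(h)}$, which proves (ii).

The last two claims of the corollary follow by taking $h=m$ and applying Theorem~\ref{thm:deep}(ii) and (iii). \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

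\textbf{The loop.} Add a return edge $e_0=(\tgt,\src)$, which serves as the global token. The token of an edge $e=(i,j)$ stores two numbers, $v_{e,i}$ and $v_{e,j}$. One loop has two steps.
\begin{enumerate}
\item \emph{Attention.} Let $\bar v_i$ be the mean of $v_{e,i}$ over all edges at node $i$. Set $z_{e,i}=2\bar v_i-v_{e,i}$.
\item \emph{MLP.} For $e=(i,j)$, put $\alpha_e=2(z_{e,i}-z_{e,j})$. Compute a number $\varphi_e$ from $\alpha_e$ and the input of the edge, by a rule given below. Set $v_{e,i}=z_{e,i}-\varphi_e$ and $v_{e,j}=z_{e,j}+\varphi_e$.
\end{enumerate}
The first step is an orthogonal reflection. For the second, put $\tau_e=\alpha_e-2\varphi_e$, and let $\Delta$ denote the difference between two runs. Expanding the squares gives
\begin{equation}\label{eq:energy}
\|\Delta v_e\|^2=\|\Delta z_e\|^2-\Delta\varphi_e\,\Delta\tau_e .
\end{equation}
So the update of an edge with input $x_e$ is a gate of constant at most $1$ provided that
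\begin{equation}\label{eq:passive}
(\Delta x_e)^2+\Delta\varphi_e\,\Delta\tau_e\ge0 .
\end{equation}

Let $\varphi^*$ be a circulation on the graph with the return edge, and let $\pi$ assign potentials to the nodes. For $e=(i,j)$, define
\begin{equation}\label{eq:state}
v^*_{e,i}=(\pi_i-\varphi^*_e)/2,\qquad v^*_{e,j}=(\pi_j+\varphi^*_e)/2 .
\end{equation}
Flow conservation gives $\bar v_i=\pi_i/2$, and hence $\alpha_e=\pi_i-\pi_j+2\varphi^*_e$. If every edge rule returns $\varphi_e=\varphi_e^*$ at these values, then $v^*$ is a fixed point.

\subsubsection{Reachability}

Use the rules
\[
\varphi_e=\Big(\min\Big\{\frac{\alpha_e}2,\frac{\alpha_e+2x_e-1}3\Big\}\Big)_+\quad(e\ne e_0),
\qquad \varphi_{e_0}=\frac{\alpha_{e_0}+1}3,
\]
and output $y=\varphi_{e_0}$.

For $e\ne e_0$, put $\beta_e=\alpha_e-4\varphi_e$. This is a continuous piecewise affine function with pieces $\alpha_e$, $-\alpha_e$ and $(4-8x_e-\alpha_e)/3$. Each piece has a unit gradient in the variables $(\alpha_e,\sqrt8\,x_e)$. Thus $(\Delta\beta_e)^2\le(\Delta\alpha_e)^2+8(\Delta x_e)^2$. Since $8\Delta\varphi_e\Delta\tau_e=(\Delta\alpha_e)^2-(\Delta\beta_e)^2$, this is \eqref{eq:passive}.

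On the return edge, $\tau_{e_0}=\varphi_{e_0}-1$. By \eqref{eq:energy}, the map $z_{e_0}\mapsto(y,v_{e_0})$ is an isometry. Lemma~\ref{lem:avg}(i) now gives gain at most $1$.

If $\tgt$ is reachable in $x$, take $\pi=0$, and let $\varphi^*$ indicate a simple $\src$--$\tgt$ path in $x$ together with $e_0$. On this cycle $\alpha_e=2$ and the rules return $1$. Elsewhere $\alpha_e=0$ and they return $0$. This is a fixed point with output $1$.

Otherwise, take $\varphi^*=0$, and let $\pi$ indicate the nodes reachable from $\src$. Then $\alpha_{e_0}=-1$. Every other edge has $\alpha_e\le0$, or has $\alpha_e=1$ and $x_e=0$. All rules return $0$, so this is a fixed point with output $0$.

In both cases $\|v^*\|^2\le(n+1)/2$. By Lemma~\ref{lem:avg}(ii), the error after $8(n+1)$ loops is at most $1/4$.

\subsubsection{Shortest paths}

Let $f$ be the $\src$--$\tgt$ distance and put $\kappa=m/4$. A phase receives the weights $w$ and a number $y$. It uses the rules
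\[
\varphi_e=\tfrac49(\alpha_e-w_e)_+\quad(e\ne e_0),\qquad \varphi_{e_0}=\frac{\alpha_{e_0}+y}{\kappa+2},
\]
and outputs $y'=y-\kappa\varphi_{e_0}$, which equals $-\tau_{e_0}$.

\textbf{Gain of a phase.} For $e\ne e_0$, put $\zeta_e=w_e+\varphi_e/4-\tau_e$. The edge rule is equivalent to
\begin{equation}\label{eq:compl}
\varphi_e\ge0,\qquad\zeta_e\ge0,\qquad\varphi_e\zeta_e=0 .
\end{equation}
These conditions imply $\Delta\varphi_e\Delta\zeta_e\le0$. Therefore
\[
(\Delta w_e)^2+\Delta\varphi_e\Delta\tau_e\ge(\Delta w_e+\Delta\varphi_e/2)^2\ge0,
\]
which is \eqref{eq:passive}. On the return edge,
\[
\Delta\varphi_{e_0}\Delta\tau_{e_0}=\frac{(\Delta y')^2-\Delta y\,\Delta y'}\kappa\ge\frac{(\Delta y')^2-(\Delta y)^2}{2\kappa}.
\]
By \eqref{eq:energy} and Lemma~\ref{lem:avg}(i), a phase has gain at most $1$ as a map from $(w,y/\sqrt{2\kappa})$ to the average of $y'/\sqrt{2\kappa}$.

\textbf{Fixed point.} Let $f\le y\le m$. Let $\varphi^*$ minimize
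\[
\sum_{e\ne e_0}\big(w_e\varphi_e+\varphi_e^2/8\big)+\kappa\varphi_{e_0}^2/2-y\varphi_{e_0}
\]
over all circulations with $\varphi_e\ge0$ for $e\ne e_0$. The optimality conditions provide potentials $\pi$ such that the drops $\tau_e=\pi_i-\pi_j$ satisfy \eqref{eq:compl} and $\tau_{e_0}=\kappa\varphi^*_{e_0}-y$. Hence \eqref{eq:state} is a fixed point, with output $y'=\pi_\src-\pi_\tgt$.

Comparison with the zero circulation gives $\varphi^*_{e_0}\ge0$. No directed cycle of $H$ carries flow on all its edges, since reducing that flow would lower the objective. So the flow in $H$ is a sum of flows on $\src$--$\tgt$ paths, and $\varphi_e^*\le\varphi^*_{e_0}$ for all $e$.

If $\varphi^*_{e_0}>0$, summing $\tau_e\ge w_e$ along a path that carries flow gives $y'\ge f$. If $\varphi^*_{e_0}=0$, then $y'=y\ge f$. Summing $\tau_e\le w_e+\varphi_e^*/4$ along a shortest path gives $y'\le f+\kappa\varphi^*_{e_0}=f+y-y'$. Together,
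\begin{equation}\label{eq:halve}
0\le y'-f\le(y-f)/2 .
\end{equation}

To bound the state, shift the potentials so that $\pi_\tgt=0$, and clip them to $[0,y']$. Potentials decrease from $y'$ to $0$ along every path that carries flow, so they are unchanged there. On the other edges, clipping preserves $\tau_e\le w_e$ because $w_e\ge0$. Since also $\varphi^*_{e_0}\le y/\kappa\le4$, there is a fixed point with
\[
\|v^*\|^2\le(n+1)(m+4)^2/2 .
\]
By Lemma~\ref{lem:avg}(ii), a phase of $O(J^2nm^3/\varepsilon^2)$ loops returns $y'$ within $\varepsilon/(2J)$.

\textbf{Combining the phases.} Start from $y=m$ and run $J$ phases, each from the zero state and with the previous output as its value of $y$. By \eqref{eq:halve}, the exact iterates stay in $[f,m]$ and end within $m2^{-J}\le\varepsilon/2$ of $f$. Each phase is $1$-Lipschitz in $y$, so the errors of the phases add up to at most $\varepsilon/2$.

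Making $J$ copies of $w$ has norm $\sqrt J$, every phase has gain at most $1$, and the final rescaling has norm $\sqrt{2\kappa}$. The total gain is at most $\sqrt{mJ/2}$. \qed

\end{document}
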